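# A short convergence proof for the modified generalized projected reflected gradient method in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhou, Cai, Tan and Dong proved the weak convergence of an inertial projected reflected gradient method with adaptive step size for solvable variational inequalities whose operator is monotone and Lipschitz continuous on a real Hilbert space. We give a short, self-contained proof for their whole parameter range. We measure the decrease of an energy by the residual in the step size rule, together with a gap term that their weak convergence proof discards. The variation of the step size then becomes negligible, and Opial's lemma applies directly. For strongly monotone operators, the same inequality gives R-linear convergence with no further restriction on the parameters.

**Keywords** Projected reflected gradient method · Variational inequality · Adaptive step size · Weak and linear convergence

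**Mathematics Subject Classification** 47H05 · 47J20 · 65K15

## 1 Introduction

Throughout, $H$ is a real Hilbert space, $C\subseteq H$ is nonempty, closed and convex, and $A:H\to H$ is monotone and $L$-Lipschitz continuous. The variational inequality problem (VIP) asks for $z\in C$ such that

$$\langle Az,u-z\rangle\ge 0,\quad \forall u\in C. \tag{1}$$

We write $S$ for its solution set and suppose that $S\neq\emptyset$. Applications are described in [1, 2].

The classical method for (1) is the extragradient method of Korpelevich [3],

$$v_n=P_C(u_n-\mu Au_n),\qquad u_{n+1}=P_C(u_n-\mu Av_n),$$

where $0<\mu<1/L$. Each step uses two projections and two values of $A$. Popov [4] saved one of the values. Malitsky [5] also saved one of the projections with the projected reflected gradient method,

$$u_{n+1}=P_C\big(u_n-\mu A(2u_n-u_{n-1})\big),$$

where $0<\mu<(\sqrt2-1)/L$. Versions with variable step sizes appear in [5–8].

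Dong, He and Liu [9] and Iyiola and Shehu [10] studied the inertial scheme

$$\begin{cases}u_{n+1}=P_C(\omega_n-\mu_nAv_n),\\ v_{n+1}=u_{n+1}+\delta(u_{n+1}-u_n),\\ \omega_{n+1}=u_{n+1}+\theta(u_{n+1}-u_n).\end{cases} \tag{2}$$

Zhou, Cai, Tan and Dong [11] combined (2) with a step size rule built on a weighted sum of squares $\rho_n$. Their main theorem [11, Theorem 1] gives weak convergence for $\delta>1$ under the conditions recalled in Sect. 3. We know of no other proof of its full statement. The recent analyses of Chang, Li and Yang [12] and Shehu [13] concern different iterations, with an averaging step and a filtered evaluation point, respectively.

We give a simpler proof of this theorem. The argument in [11] shows that an energy decreases by a multiple of $\|u_{n+1}-u_n\|^2$. We measure the decrease by $\rho_n$ and by the gap $g_n=\langle Az,u_n-z\rangle$, where $z\in S$. This removes three parts of the earlier analysis.

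1. *Tracking the step size ratios.* Their whole effect is $o(1)\rho_n$, so they can be replaced by $1$ before any square is expanded. One quadratic form with constant coefficients remains, and the parameter conditions say that its diagonal absorbs its two cross terms. The auxiliary sequence $\beta_n$ and the limit computations in [11, Lemma 5] are not needed.
2. *A special argument for uniqueness of the weak cluster point.* The proofs of [5, Theorem 3.2], [11, Theorem 1] and [13, Theorem 4.1] drop $g_n$ from the decrease. They must then compare cluster points through a distance perturbed by a gap term, as in [11, (45)–(56)]. Keeping it gives $g_n\to0$, so $\|u_n-z\|$ itself converges.
3. *A second analysis for the linear rate.* Under strong monotonicity our decrease dominates the energy. This replaces [11, (58)–(77)] and the recursion lemma used there. It also removes the additional parameter restrictions of [11, Theorem 2].

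Several ingredients are inherited. The use of two consecutive projections is due to Malitsky [5]. For $\theta=0$ and $\delta=1$, an inequality of the type in Lemma 4 is the acceptance test of [5, Algorithm 4.2]. Nonincreasing steps with a positive limit are used in [7, 11]. Our energy is a simplified form of the one in [11], and the surplus gap term is used in the linear rate proofs of [5, 11]. The inertial part of the energy goes back to Alvarez and Attouch [14]. We write it as a sum of squares by an identity from Dahlquist's G-stability theory [15], so that its positivity needs no separate argument.

Section 2 proves three elementary facts, and Sect. 3 states the algorithm. Weak and linear convergence are proved in Sect. 4. Section 5 treats the second algorithm of [11], and Sect. 6 concludes.

## 2 Preliminaries

The symbol $\rightharpoonup$ stands for weak convergence. The metric projection $P_C$ satisfies

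$$\langle P_Cx-x,\,u-P_Cx\rangle\ge0,\quad\forall x\in H,\ u\in C. \tag{3}$$

**Definition 1** Let $\gamma\ge0$. The mapping $A$ is *$\gamma$-monotone* if

$$\langle Au-Av,u-v\rangle\ge\gamma\|u-v\|^2,\quad\forall u,v\in H.$$

It is *monotone* if this holds with $\gamma=0$, and *strongly monotone* if it holds with some $\gamma>0$.

The following lemmas are classical. We include their proofs for completeness.

**Lemma 1** (cf. [14, 15]) *Let $\theta\ge0$ and $\Phi(p,q)=(1-2\theta)\|p\|^2+\theta\|2p-q\|^2$. For all $p,q,r\in H$,*

$$2\langle p-q-\theta(q-r),\,p\rangle\ge\Phi(p,q)-\Phi(q,r)+(1-3\theta)\|p-q\|^2.$$

*Proof* Multiply the identities

$$\begin{aligned}2\langle p-q,p\rangle&=\|p\|^2-\|q\|^2+\|p-q\|^2,\\ 2\langle 3p-4q+r,p\rangle&=\|p\|^2-\|q\|^2+\|2p-q\|^2-\|2q-r\|^2+\|p-2q+r\|^2\end{aligned}$$

by $1-3\theta$ and $\theta$, respectively. Add them and drop the last square. ∎

**Lemma 2** (Minty [16]) *If $z\in C$ and $\langle Au,u-z\rangle\ge0$ for all $u\in C$, then $z\in S$.*

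*Proof* Replace $u$ by $z+t(u-z)$ with $0<t\le1$, divide by $t$, and let $t\to0$ using the continuity of $A$. ∎

**Lemma 3** (Opial [17]) *A bounded sequence $\{u_n\}$ in $H$ converges weakly if $\lim_n\|u_n-z\|$ exists for each of its weak cluster points $z$.*

*Proof* If $z,z'$ are weak cluster points, then $\|u_n-z\|^2-\|u_n-z'\|^2$ converges, and hence so does $\langle u_n,z-z'\rangle$. The limit equals both $\langle z,z-z'\rangle$ and $\langle z',z-z'\rangle$, so $z=z'$. ∎

## 3 The algorithm

We work under the following conditions.

- (C1) The set $C\subseteq H$ is nonempty, closed and convex.
- (C2) The mapping $A$ is monotone and $L$-Lipschitz continuous on $H$.
- (C3) $S\ne\emptyset$.
- (C4) $\delta>0$ and $\varepsilon>0$.
- (C5) $0\le\theta<\frac{\delta}{2\delta+1}$ and $2\delta^2(1-3\theta)>\delta-\theta+2\delta\theta$.

These are the conditions of [11], except that (C4) there requires $\delta>1$. Note that (C5) implies $\theta<1/2$. Put

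$$a=\varepsilon+1,\qquad b=\frac{\varepsilon+1}{\varepsilon},\qquad c=\varepsilon^2. \tag{4}$$

In this notation the threshold of [11] is

$$\overline\eta=\frac1{2\delta^2}\min\left\{\frac{\delta-(1+2\delta)\theta}{a+c},\ \frac{\delta-\theta}{b},\ \frac{2\delta^2(1-3\theta)-\delta+\theta-2\delta\theta}{a+c},\ \frac{2\delta^2(1-3\theta)-\delta+\theta}{b}\right\}, \tag{5}$$

which is positive by (C5).

---

**Algorithm 1** ([11, Algorithm 1])

**Initialization:** Take $\mu_0>0$, $\eta\in(0,\overline\eta)$, $u_0\in C$ and $v_{-1},v_0,\omega_0\in H$. Set $n=0$.

**Step 1.** Compute $u_{n+1},v_{n+1},\omega_{n+1}$ by (2). Stop if $\omega_n=v_n=u_{n+1}$.

**Step 2.** Compute

$$\rho_n=a\|u_n-v_{n-1}\|^2+b\|v_n-u_n\|^2+c\|u_{n+1}-v_n\|^2,\qquad \ell_n=\langle Av_n-Av_{n-1},v_n-u_{n+1}\rangle.$$

Set $\mu_{n+1}=\min\{\mu_n,\eta\rho_n/\ell_n\}$ if $\ell_n>0$, and $\mu_{n+1}=\mu_n$ otherwise.

**Step 3.** Increase $n$ by one and return to Step 1.

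---

By (3), every step satisfies

$$\langle u_{n+1}-\omega_n+\mu_nAv_n,\,u-u_{n+1}\rangle\ge0,\quad\forall u\in C. \tag{6}$$

If the algorithm stops, (6) shows that $u_{n+1}\in S$. From now on we consider infinite sequences of iterates.

**Remark 1** Put

$$\tau=\frac\theta\delta,\qquad\kappa=\frac{1-\tau}{\delta},\qquad\sigma=1-3\theta,\qquad m=\sigma-|\kappa-\sigma|=\min\{\kappa,\,2\sigma-\kappa\}.$$

After division by $\delta^2$, the four numerators in (5) are $\kappa-2\tau$, $\kappa$, $2\sigma-\kappa-2\tau$ and $2\sigma-\kappa$. Thus $\overline\eta$ is the largest number such that

$$2\overline\eta(a+c)\le m-2\tau,\qquad 2\overline\eta\, b\le m. \tag{7}$$

**Remark 2** Put $x_n=u_n-v_{n-1}$ and $y_n=v_n-u_n$. Then $\rho_n=a\|x_n\|^2+b\|y_n\|^2+c\|x_{n+1}\|^2$, so

$$\max\{\|x_n\|^2,\|y_n\|^2,\|x_{n+1}\|^2\}\le\frac{\rho_n}{\min\{a,b,c\}}. \tag{8}$$

In particular, $\ell_n\le L\|x_n+y_n\|\|x_{n+1}\|\le K\rho_n$ with $K=2L/\min\{a,b,c\}$. By induction, $\mu_n\ge\min\{\mu_0,\eta/K\}$. Step 2 therefore gives

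$$\mu_n\downarrow\mu>0,\qquad \mu_{n+1}\ell_n\le\eta\rho_n. \tag{9}$$

## 4 Convergence results

Fix $\gamma\ge0$ such that $A$ is $\gamma$-monotone. The value $\gamma=0$ suffices for Sect. 4.1.

### 4.1 Weak convergence

Since $\langle Av_n,v_n-u\rangle\ge\langle Au,v_n-u\rangle+\gamma\|v_n-u\|^2$, inequality (6) gives

$$2\langle u_{n+1}-\omega_n,u_{n+1}-u\rangle+2\mu_n\big(\langle Au,v_n-u\rangle+\gamma\|v_n-u\|^2\big)\le R_n,\quad\forall u\in C, \tag{10}$$

where

$$R_n=2\mu_n\langle Av_n,v_n-u_{n+1}\rangle.$$

The term $R_n$ is the error caused by evaluating $A$ at $v_n$ rather than at $u_{n+1}$. We bound it first.

**Lemma 4** *Assume (C1)–(C5), and let $\lambda=\tau+2\overline\eta a$. For all large $n$, the iterates of Algorithm 1 satisfy*

$$R_n+(\overline\eta-\eta)\rho_n\le\sigma\|u_{n+1}-u_n\|^2+\lambda\|x_n\|^2-\lambda\|x_{n+1}\|^2.$$

*Proof* Let $n\ge2$. From $\omega_{n-1}=\tau v_{n-1}+(1-\tau)u_{n-1}$ and $y_n=\delta(u_n-u_{n-1})$ we get

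$$u_n-\omega_{n-1}=\tau x_n+\kappa y_n. \tag{11}$$

Also $x_{n+1}=(u_{n+1}-u_n)+\delta(u_{n-1}-u_n)$, where $u_{n\pm1}\in C$ and $\delta>0$. Hence (6) at index $n-1$ yields

$$\mu_{n-1}\langle Av_{n-1},v_n-u_{n+1}\rangle\le\langle\tau x_n+\kappa y_n,x_{n+1}\rangle=:Q_n.$$

Together with (9), this gives

$$R_n\le2\frac{\mu_n}{\mu_{n-1}}Q_n+2\frac{\mu_n}{\mu_{n+1}}\eta\rho_n\le2Q_n+(2\eta+o(1))\rho_n,$$

because both ratios tend to $1$ and $|Q_n|=O(\rho_n)$ by (8). Since $\eta<\overline\eta$, for all large $n$ we have

$$R_n+(\overline\eta-\eta)\rho_n\le2Q_n+2\overline\eta\rho_n. \tag{12}$$

Now expand $u_{n+1}-u_n=y_n+x_{n+1}$ and apply $2|\langle p,q\rangle|\le\|p\|^2+\|q\|^2$ twice:

$$\begin{aligned}2Q_n-\sigma\|u_{n+1}-u_n\|^2&=2\tau\langle x_n,x_{n+1}\rangle+2(\kappa-\sigma)\langle y_n,x_{n+1}\rangle-\sigma\|y_n\|^2-\sigma\|x_{n+1}\|^2\\&\le\tau\|x_n\|^2-m\|y_n\|^2-(m-\tau)\|x_{n+1}\|^2.\end{aligned}$$

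Add $2\overline\eta\rho_n$ to both sides. By (7), the three coefficients on the right are then at most $\lambda$, $0$ and $-\lambda$, respectively. The claim follows from (12). ∎

**Theorem 1** *Under (C1)–(C5), the sequence $\{u_n\}$ of Algorithm 1 converges weakly to a point of $S$.*

*Proof* Fix $z\in S$. Put $g_n=\langle Az,u_n-z\rangle\ge0$ and

$$E_n=(1-2\theta)\|u_n-z\|^2+\theta\|2u_n-u_{n-1}-z\|^2+\lambda\|x_n\|^2+2\delta\mu_ng_{n-1}.$$

All four terms are nonnegative, and the first two add up to $\Phi(u_n-z,u_{n-1}-z)$.

Take $u=z$ in (10), and note that $\langle Az,v_n-z\rangle=g_n+\delta(g_n-g_{n-1})$. Bound the first term of (10) by Lemma 1 with $(p,q,r)=(u_{n+1}-z,u_n-z,u_{n-1}-z)$, and bound $R_n$ by Lemma 4. The terms $\sigma\|u_{n+1}-u_n\|^2$ cancel. Since $\mu\le\mu_{n+1}\le\mu_n$, for all large $n$ we obtain

$$E_{n+1}+(\overline\eta-\eta)\rho_n+2\mu\big(g_n+\gamma\|v_n-z\|^2\big)\le E_n. \tag{13}$$

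Therefore $E_n$ converges, $\{u_n\}$ is bounded, $\rho_n\to0$ and $g_n\to0$. By (8), the vectors $x_n$, $y_n$ and $u_{n+1}-u_n=y_n+x_{n+1}$ tend to $0$. It follows that $E_n-(1-\theta)\|u_n-z\|^2\to0$. Thus $\lim_n\|u_n-z\|$ exists for every $z\in S$.

Suppose that $u_{n_k}\rightharpoonup\bar u$. Then $\bar u\in C$ by (C1), and $v_{n_k}\rightharpoonup\bar u$. We have $u_{n+1}-\omega_n\to0$ by (11). Moreover, $R_n=-2\mu_n\langle Av_n,x_{n+1}\rangle\to0$, since $\{Av_n\}$ is bounded by (C2). Dropping the term with $\gamma$ in (10) and passing to the limit along $n_k$, we get

$$\langle Au,\bar u-u\rangle\le0,\quad\forall u\in C.$$

Hence $\bar u\in S$ by Lemma 2, and Lemma 3 completes the proof. ∎

### 4.2 Linear convergence

**Theorem 2** *Assume (C1)–(C5), and let $A$ be strongly monotone. Then the sequence $\{u_n\}$ of Algorithm 1 converges R-linearly to the unique solution of (1).*

*Proof* Take $\gamma>0$ and $z\in S$. We have

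$$u_{n+1}-z=(v_n-z)+x_{n+1},\qquad 2u_{n+1}-u_n-z=(v_n-z)+y_n+2x_{n+1}.$$

So (8) gives $E_{n+1}=O(\rho_n+g_n+\|v_n-z\|^2)$. By (13), there is $\xi>0$ such that $(1+\xi)E_{n+1}\le E_n$ for all large $n$. Hence

$$(1-2\theta)\|u_n-z\|^2\le E_n=O\big((1+\xi)^{-n}\big).$$

As $z\in S$ was arbitrary, the solution is unique. ∎

**Remark 3** Theorem 2 contains [11, Theorem 2]. That result also assumes $\delta>1$ and $\theta<\min\{2\mu_0\gamma\delta,\,4\varepsilon\eta\gamma\delta/L\}$, and its threshold for $\eta$ is at most (5).

## 5 Modified algorithm

The formulas (4) were used only to ensure that $a,b,c$ are positive. The same proofs therefore give the following statement.

**Theorem 3** *Assume (C1)–(C3), $\delta>0$ and (C5). Run Algorithm 1 with arbitrary weights $a,b,c>0$ and with $\overline\eta$ given by (5). Then $\{u_n\}$ converges weakly to a point of $S$. If $A$ is strongly monotone, it converges R-linearly.*

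**Remark 4** The choice $(a,b,c)=(\varepsilon,\frac{\varepsilon}{\varepsilon-1},\varepsilon^2)$ with $\varepsilon>1$ gives exactly [11, Algorithm 2], including its threshold and its parameter conditions. The convergence of that algorithm is stated in [11, Remark 2] without a written proof.

## 6 Conclusions

We have proved the weak convergence theorem of Zhou, Cai, Tan and Dong on its whole parameter range from one error estimate and one descent inequality. For strongly monotone operators, the same inequality gives R-linear convergence under the same parameter conditions. The argument allows any positive weights in the step size rule, with the corresponding threshold (5), and so covers both algorithms of [11].
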